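\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{{\mathsf E}}
\newcommand{\PP}{{\mathsf P}}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\head}[1]{\par\vspace{0.25cm}\noindent{\bf #1}\ }

\begin{document}

\begin{center}
{\Large\bf Moment Determinacy via a Single Density Tail:\\[2pt]
an Exact Criterion and a Sharp Counterexample}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\small {\bf Abstract.}
Lin and Stoyanov proved that a distribution is moment-determinate if both tails of
its density drop by a fixed factor over a regular step $\phi(x)=O(\log x)$. We find
how far this can be extended when only the right tail is controlled. The rest of
the distribution is arbitrary, except that the moments are finite and the
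restrictions to left half-lines are determinate, as they must be. For any
non-decreasing $w$, we prove that the bound $\PP(X>x)\le\e^{-w(x)}$ then forces
determinacy if and only if $\sum_j2^{-j-k_j}w(4^{k_j})=\infty$ for every
increasing sequence of positive integers $k_j$. Earlier theorems of this kind
required $w$ to be regular. For locally bounded densities, the criterion describes
all continuous steps $\phi>0$, with $x+\phi(x)$ increasing, for which one tail is
enough. If $\phi$ is non-decreasing and $O(x^\beta)$ with $\beta<1/2$, it reduces
to $\int^\infty{\rm d}x/(x\phi(x))=\infty$. An explicit unimodal density shows
that this test fails at $\beta=1/2$.}

\section{Introduction}

This paper concerns uniqueness in the classical moment problem ([1], [2]). We ask
how light one tail of a distribution must be so that uniqueness is decided by the
other tail alone.

Let $X\sim F$, and suppose, as we do for all distributions below, that the moments
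$m_n=\E[X^n]$ are finite. We call $F$ M-determinate (M-det) if no other
distribution on $\R$ has these moments, and M-indeterminate (M-indet) otherwise.
The same words apply to finite measures. The standard sufficient conditions for
uniqueness are due to Carleman:
\begin{enumerate}
\item[(i)] (Hamburger case, distributions on $\R$)\quad
$({\rm C_H})\ \ \sum_n m_{2n}^{-1/(2n)}=\infty$;
\item[(ii)] (Stieltjes case, distributions on $\R_+=[0,\infty)$)\quad
$({\rm C_S})\ \ \sum_n m_n^{-1/(2n)}=\infty$.
\end{enumerate}

Extending work of Wei and Zhang [3], Lin and Stoyanov [4] derived $({\rm C_H})$
from the following property of the density $f=F'$:
\[
{\bf Condition\ (D)}\qquad
\limsup_{|x|\to\infty}\frac{f(x+{\rm sign}(x)\phi(|x|))}{f(x)}<1 .
\]
Their step $\phi$ is regular and $O(\log x)$, and $F$ may be arbitrary on a
bounded interval. We replace that interval by a half-line and keep only
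\[
{\bf Condition\ (D_+)}\qquad \limsup_{x\to+\infty}\frac{f(x+\phi(x))}{f(x)}<1 .
\]
Write $F_b$ for the restriction of the measure $F$ to $(-\infty,b]$, and call
these measures the {\it lower parts} of $F$. A measure that dominates an M-indet
measure is M-indet, so the lower parts of an M-det distribution are M-det. For
which $\phi$ does $({\rm D_+})$ give the converse? More generally, for which $w$
does a bound $\PP(X>x)\le\e^{-w(x)}$ give it?

The closest earlier results are phrased in terms of weighted polynomial
approximation; we follow the account in [7]. They all assume
\begin{equation}\label{krein}
\int^\infty w(x)x^{-2}\dd x=\infty .
\end{equation}
Volberg [5] treated weights that are regular on both half-lines. M.~Sodin [6]
allowed an arbitrary weight on the opposite half-line, provided that $w(x)/x$ is
decreasing and smoothly slowly varying. For the logarithmic steps of [4], the
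affirmative answer is therefore essentially his. He also showed by an example that
\eqref{krein} is insufficient without regularity, even if $w(\e^t)$ is convex.
S.~Sodin [7] relaxed the regularity to convexity of $w(t^2)$, but needed a
convexity assumption on the opposite half-line too. Yuditskii [8] treated
exponentially small perturbations of measures on the whole line.

We remove all regularity. For non-decreasing $w$, the necessary and sufficient
condition is
\[
{\bf Condition\ (\Sigma)}\qquad
\sum_{j=1}^\infty\frac{w(4^{k_j})}{2^{\,j+k_j}}=\infty
\quad\mbox{for all integers }1\le k_1<k_2<\cdots .
\]
The choice $k_j=j$ gives \eqref{krein}. The other choices account for all possible
counterexamples. For non-decreasing steps in $({\rm D_+})$, they begin to matter
at the order $\phi(x)=\sqrt x$, and at no smaller power of $x$.

Section 2 contains the statements, Section 3 the lemmas, and Section 4 the proofs.
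Section 5 gives comments and an example of a tail bound that satisfies $(\Sigma)$
but has no regular minorant doing so.

\section{Main Theorems and Corollaries}

Throughout, $w:\R_+\to\R_+$ is non-decreasing. The letters $c,C$ denote positive
constants that may change from line to line.

\subsection{Statements and Corollaries for Tail Bounds}

\head{Theorem 1.} {\it Let $w$ satisfy $(\Sigma)$, and let $X\sim F$ satisfy
$\PP(X>x)\le\e^{-w(x)}$ for all large $x$. Then $F$ is M-det if and only if all
its lower parts are M-det. If the support of some $F_b$ has a finite accumulation
point, then $F$ is M-det if and only if this one $F_b$ is M-det.}

\smallskip
No density is assumed here, and there is no bound on the left tail. The next
result shows that $(\Sigma)$ cannot be weakened.

\head{Theorem 2.} {\it Suppose that $w$ does not satisfy $(\Sigma)$. Then there is
a positive, bounded, decreasing probability density $g$ on $\R_+$, satisfying
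$({\rm C_S})$, with the following property. Every distribution whose density is at
least $cg(|x|)$ for $x<0$, and at least $c\,\e^{-w(x)}$ for large $x>0$, is
M-indet.

In particular, let $F$ have density proportional to $g(|x|)$ for $x<0$ and to
$\e^{-w(x)-\sqrt x}$ for $x\ge0$. Then $F$ obeys the tail bound of Theorem 1 and
has M-det lower parts, but is M-indet.}

\head{Corollary 1.} {\it If $w(x)/\sqrt x$ is eventually non-decreasing, then
$(\Sigma)$ is equivalent to \eqref{krein}.}

\smallskip
Under \eqref{krein}, this covers the regularity assumptions on $w$ made in [5],
[6] and [7].

\head{Corollary 2.} {\it Let $\int_0^\infty x^n\e^{-w(x)}\dd x<\infty$ for all
$n\ge0$. Consider the distributions that have M-det lower parts and a density
proportional to $\e^{-w(x)}$ for large $x$. All of them are M-det if and only if
$w$ satisfies $(\Sigma)$.}

\subsection{Statements and a Corollary for Condition $({\rm D_+})$}

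\head{Assumption A.} The function $\phi$ is positive and continuous on
$[x_0,\infty)$, $x_0>0$, and $T(x)=x+\phi(x)$ is strictly increasing.

\smallskip
The points $x_{n+1}=T(x_n)$ then tend to infinity, since $T$ has no fixed point.
Put
\[
N_\phi(x)=\#\{n\ge0:\ x_n\le x\}.
\]
Consider the distributions that have M-det lower parts and, on some right
half-line, a positive, locally bounded density satisfying $({\rm D_+})$. We call
$\phi$ a {\it one-tail step} if all of them are M-det.

\head{Theorem 3.} {\it Under Assumption A, $\phi$ is a one-tail step if and only
if $N_\phi$ satisfies $(\Sigma)$. If $\phi$ is differentiable and $\phi'(x)\to0$,
this remains true when local boundedness is omitted from the definition.}

\head{Corollary 3.} {\it Let $\phi$ be positive, continuous and non-decreasing,
with $\phi(x)=O(x^\beta)$ for some $\beta<1/2$. Then $\phi$ is a one-tail step if
and only if}
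\begin{equation}\label{test}
\int^\infty\frac{{\rm d}x}{x\phi(x)}=\infty .
\end{equation}

The exponent $1/2$ is sharp. At this exponent the one-tailed and the two-tailed
conditions can give different answers.

\head{Theorem 4.} {\it There is a positive, continuous, non-decreasing function
$\phi$ on $\R_+$, satisfying \eqref{test} and $\phi(x)\le\sqrt x$ for $x\ge1$, for
which the following hold.

{\rm(i)} Every distribution that has, outside a bounded interval, a positive,
locally bounded density satisfying {\rm(D)} obeys $({\rm C_H})$.

{\rm(ii)} The continuous unimodal density
\begin{equation}\label{example}
f(x)=c\,\e^{-\sqrt{|x|}}\quad(x<0),\qquad
f(x)=c\exp\Big(-\int_0^x\frac{{\rm d}y}{\phi(y)}\Big)\quad(x\ge0)
\end{equation}
satisfies $({\rm D_+})$ with limit $1/\e$ and has M-det lower parts, but is
M-indet.}

\section{Auxiliary Lemmas}

Let $\sigma$ be a measure with finite moments and infinite support, and let $p_n$
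be its orthonormal polynomials. With $Q$ ranging over polynomials, put
\[
K(z)=\sum_{n\ge0}|p_n(z)|^2=\sup\Big\{|Q(z)|^2:\ \int|Q|^2\dd\sigma\le1\Big\}.
\]
We use three classical facts; see [1] and [2].

(F1) The measure $\sigma$ is M-indet if and only if $K(z)<\infty$ for some
non-real $z$. In that case $K$ is locally bounded on $\C$.

(F2) The zeros $\lambda_1<\dots<\lambda_n$ of $p_n$ are real and simple. There are
weights $\rho_j>0$ such that $\sum\rho_jQ(\lambda_j)=\int Q\dd\sigma$ whenever
$\deg Q<2n$. By the Chebyshev--Markov--Stieltjes inequalities,
$\rho_j\le\sigma((\lambda_{j-1},\infty))$ for $j\ge2$.

(F3) A distribution on $\R_+$ that satisfies $({\rm C_S})$ and has no atom at $0$
is M-det on $\R$ ([2], Theorem 4.3 and Corollary 8.9).

\smallskip
Write $v_k=2^{-k}w(4^k)$. The series in $(\Sigma)$ is then $\sum_j2^{-j}v_{k_j}$.
Condition $(\Sigma)$ is unaffected if $w$ is multiplied by a positive constant or
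changed on a bounded interval.

\head{Lemma 1.} {\it Let $w$ satisfy $(\Sigma)$. Then $w(x)/\sqrt x\to\infty$.
Moreover, for each $S$ the finite sequences $1\le k_1<\dots<k_m$ with
$\sum_{j\le m}2^{-j}v_{k_j}\le S$ have bounded length.}

\head{Proof.} A bounded subsequence of $(v_k)$ would violate $(\Sigma)$. Hence
$v_k\to\infty$, and $w(x)/\sqrt x\ge v_k/2$ on $[4^k,4^{k+1}]$. In the finite
sequences considered, $v_{k_j}\le2^jS$, so each $k_j$ has finitely many possible
values. If the lengths were unbounded, a diagonal argument would give an infinite
sequence with sum at most $S$. \hfill$\Box$

\head{Lemma 2.} {\it Let $\sigma=\mu+\nu$ be M-indet, where $\mu,\nu\ge0$, and let
$\int K\dd\nu<\infty$. If $\int K\dd\nu<1$, or if the support of $\mu$ has a
finite accumulation point, then $\mu$ is M-indet.}

\head{Proof.} By (F1), it suffices to show that
$\int|Q|^2\dd\sigma\le C\int|Q|^2\dd\mu$ for all polynomials $Q$. In the first
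case this follows from $|Q(x)|^2\le K(x)\int|Q|^2\dd\sigma$.

In the second case, suppose that $\int|Q_n|^2\dd\sigma=1$ and
$\int|Q_n|^2\dd\mu\to0$. Since $|Q_n|^2\le K$, a subsequence converges locally
uniformly to an entire function. The limit vanishes on the support of $\mu$, and
hence everywhere. By dominated convergence, $\int|Q_n|^2\dd\nu\to0$ along the
subsequence, a contradiction. \hfill$\Box$

\smallskip
In particular, if $F$ has a positive density on $(-\infty,0)$ and $F_0$ is M-det,
then all lower parts of $F$ are M-det.

\head{Lemma 3.} {\it Let $H\ge0$ be harmonic in
$\{{\rm Re}\,\zeta>0,\ r_1<|\zeta|<r_2\}$. Suppose that
$2r_1\le|\zeta_1|\le|\zeta_2|\le r_2/2$ and
$|\arg\zeta_1|,|\arg\zeta_2|\le\pi/3$. Then
$H(\zeta_2)\le C|\zeta_2/\zeta_1|H(\zeta_1)$ with an absolute constant $C$.}

\head{Proof.} Write $\zeta=r_1\e^{t+i\theta}$, and let $t_1,t_2$ correspond to
$\zeta_1,\zeta_2$. By Harnack's inequality, the values of $H$ on each of the two
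arcs $\{t=t_l,\ |\theta|\le\pi/3\}$ are comparable. The harmonic function
\[
\psi=\frac{\sinh t}{\sinh t_2}\cos\theta+\frac{\sinh3t}{2\sinh3t_2}\cos3\theta
\]
vanishes for $t=0$ and for $\theta=\pm\pi/2$. For $t=t_2$ it equals
$\cos\theta\,(2\cos^2\theta-\frac12)$, which is at most $3/2$ and is non-positive
for $\pi/3\le|\theta|\le\pi/2$. The maximum principle gives $H\ge cH(\zeta_2)\psi$
for $0<t\le t_2$. At $t=t_1\ge\log2$, $\theta=0$, we have
$\psi\ge\frac34\e^{t_1-t_2}$. \hfill$\Box$

\smallskip
For a polynomial $P$, call an integer $k\ge1$ {\it crowded} if $[4^k,4^{k+1})$
contains at least two zeros of $P$.

\head{Lemma 4.} {\it Let $P$ have only real, simple zeros, forming a non-empty set
$\Lambda$. Suppose that $|P(2i)|\ge\e$ and $|P(z)|\ge\dist(z,\Lambda)$ for all
$z\in\C$. Put
\[
M(r)=\log|P(i+ir)|,\qquad a_k=2^{-k}M(4^k),\quad k\ge0 .
\]
Then $0<a_{k+1}\le2a_k$. If $1\le p\le q$ and no integer in $[p,q)$ is crowded,
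then $a_q\le C_0a_p$, where $C_0\ge1$ is an absolute constant.}

\head{Proof.} The function $M$ is increasing, so $M(r)\ge1$ for $r\ge1$. In the
half-plane ${\rm Im}\,z\ge1$, the function $u=\log|P|$ is non-negative and is the
Poisson integral of its boundary values. Thus
\begin{equation}\label{poisson}
\frac{M(r)}r=\frac1\pi\int_\R\frac{u(x+i)}{x^2+r^2}\dd x .
\end{equation}
The right side decreases in $r$, which gives $a_{k+1}\le2a_k$.

For the second claim we may now assume $q>p+6$. Let
$\Lambda'=\Lambda\cap[4^p,4^q)$. With the principal square root, put
\[
U(z)=\sum_{\lambda\in\Lambda'}
\log\Big|\frac{\sqrt z+\sqrt\lambda}{\sqrt z-\sqrt\lambda}\Big|
=\sum_{\lambda\in\Lambda'}\log\frac{|\sqrt z+\sqrt\lambda|^2}{|z-\lambda|}.
\]
Each term is non-negative. At $z=iy$, $y>0$, it is at most
$C\min\{\sqrt{\lambda/y},\sqrt{y/\lambda}\}$. Every interval $[4^k,4^{k+1})$
contains at most one point of $\Lambda'$, so $U(iy)\le C$.

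Let $z=(\zeta+1)^2$, where ${\rm Re}\,\zeta>0$ and $2^{p+1}<|\zeta|<2^{q-1}$. Then
$4^p+1\le|z|\le4^q-1$, and $|z+s^2|=|\zeta+1+is|\,|\zeta+1-is|\ge1$ for real $s$.
So $z$ is at distance at least $1$ from $\Lambda\setminus\Lambda'$. The function
$H(\zeta)=u(z)+U(z)$ is harmonic in this half-annulus, because the singularities
at $\Lambda'$ cancel.

We check that $H\ge0$. This is clear if $d=\dist(z,\Lambda)\ge1$. If $0<d<1$, the
nearest zero lies in $\Lambda'$. Its term in $U$ is at least $-\log d$, while
$u(z)\ge\log d$.

For $k\ge3$, the point $z=i(1+4^k)$ corresponds to a $\zeta$ with
$2^{k-1}\le|\zeta|\le2^k$ and $0<\arg\zeta\le\pi/3$. Lemma 3, applied to the
points with $k=p+3$ and $k=q-3$, yields
\[
M(4^{q-3})\le C2^{q-p}\big(M(4^{p+3})+C\big)\le C2^{q-p}M(4^{p+3}).
\]
Hence $a_q\le8a_{q-3}\le Ca_{p+3}\le8Ca_p$. \hfill$\Box$

\smallskip
In the next two lemmas, $G=\{k_1<k_2<\cdots\}$ is an infinite set of positive
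integers, and
\[
J(k)=\#\{j:\ k_j\le k\},\qquad E=(-\infty,0]\cup\bigcup_{k\in G}[4^{k-1},4^k].
\]
Let $\Omega_k=\{|z|<4^k\}\setminus E$. Let $\omega_k(z)$ be the harmonic measure
of the circle $|z|=4^k$ in $\Omega_k$, extended by zero to $E$. The following
estimate is an instance of Carleman's method ([9], Appendix G).

\head{Lemma 5.} {\it For $k\ge1$ and $|z|\le1/2$, we have
$\omega_k(z)\le C2^{-k-J(k)}$.}

\head{Proof.} The function $\omega=\omega_k$ is continuous and subharmonic in
$|z|<4^k$, and $0\le\omega\le1$. Let $D(r)=\iint_{|z|<r}|\nabla\omega|^2$. Testing
the identity $\Delta(\omega^2)=2|\nabla\omega|^2$ against a smooth cut-off
function gives $D(4^{k-1})\le C$.

Put $\alpha(r)=1$ if $r\in E$, and $\alpha(r)=1/2$ otherwise. On the circle
$|z|=r$, the function $\omega$ vanishes at $-r$, and also at $r$ if $r\in E$.
Wirtinger's inequality therefore gives
$\alpha^2\int\omega^2\dd\theta\le\int\omega_\theta^2\dd\theta$. By Green's
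formula, for almost every $r$,
\[
2\alpha D(r)=2\alpha\int\omega\,r\omega_r\dd\theta
\le\int(\omega_\theta^2+r^2\omega_r^2)\dd\theta=rD'(r).
\]
Integrating over $[1,4^{k-1}]$, we get $D(1)\le C4^{-(k-1)-J(k-1)}$. For
$|z|\le1/2$, subharmonicity and Wirtinger's inequality give
$\omega(z)^2\le C\iint_{|\zeta|<1}\omega^2\le CD(1)$. \hfill$\Box$

\head{Lemma 6.} {\it Let $w_+,w_-:\R_+\to\R_+$ be non-decreasing, with
\begin{equation}\label{two}
\sum_{k\in G}2^{-k-J(k)}w_+(4^k)<\infty,\qquad
\sum_{k\ge1}2^{-k-J(k)}w_-(4^k)<\infty .
\end{equation}
Let $\sigma$ have finite moments. Suppose that it dominates
$c\,\e^{-w_-(|x|)}\dd x$ on $(-\infty,0)$ and $c\,\e^{-w_+(x)}\dd x$ on some
half-line $[b,\infty)$, $b\ge0$. Then $\sigma$ is M-indet.}

\head{Proof.} By Lemma 2, Lebesgue measure on $[0,b]$ can be added to $\sigma$ and
afterwards removed. So assume $b=0$.

Let $Q$ be a polynomial with $\int|Q|^2\dd\sigma\le1$, and put $R(z)=\int_0^zQ$.
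By the Cauchy--Schwarz inequality, $|R(\pm x)|^2\le Cx\,\e^{w_\pm(x)}$ for
$x\ge0$. Split $E$ into $E_0=[-1,0]$ and the sets $E_k$, $k\ge1$, where $E_k$
consists of $[-4^k,-4^{k-1}]$ and, if $k\in G$, also of $[4^{k-1},4^k]$. On $E_k$,
\[
\log|R|\le h_k:=C(k+1)+w_-(4^k)+w_+(4^k){\bf 1}_{\{k\in G\}} .
\]
Let $|z|\le1/2$, $z\notin E$. For $2\le k\le n$, the harmonic measure of $E_k$ in
$\Omega_n$ at $z$ is at most $\omega_{k-1}(z)$, by the maximum principle. Hence
\[
\log|R(z)|\le h_0+h_1+\sum_{k=2}^nh_k\,\omega_{k-1}(z)
+\omega_n(z)\max_{|\zeta|=4^n}\log^+|R(\zeta)| .
\]
By Lemma 5, the last term tends to zero as $n\to\infty$. By Lemma 5 and
\eqref{two}, the other terms are bounded independently of $n$, $z$ and $Q$. So
$Q(i/4)=R'(i/4)$ is bounded independently of $Q$, and (F1) applies. \hfill$\Box$

\head{Lemma 7.} {\it Let $\varepsilon$ be positive and non-increasing on
$[1,\infty)$, with $\int_1^\infty\varepsilon(x)\dd x/x=\infty$. If $Z\ge0$ and
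$\PP(Z>x)\le C\e^{-x\varepsilon(x)-c\sqrt x}$ for $x\ge1$, then
$\sum_n(\E[Z^{2n}])^{-1/(2n)}=\infty$.}

\head{Proof.} For $1\le x\le n^4$ we have
$x^{2n}\e^{-x\varepsilon(x)}\le(2n/\varepsilon(n^4))^{2n}$. For $x\ge n^4$ and
large $n$ we have $x^{2n}\e^{-c\sqrt x/2}\le1$. Inserting these bounds into
$\E[Z^{2n}]\le1+2n\int_1^\infty x^{2n}\PP(Z>x)\dd x$ gives
$(\E[Z^{2n}])^{1/(2n)}\le Cn/\varepsilon(n^4)$. Finally,
$\sum\varepsilon(n^4)/n=\infty$ by the integral test. \hfill$\Box$

\section{Proofs of the Main Results}

\head{Proof of Theorem 1.} Only the `if' statements need proof. Replacing $w$ by
zero on a bounded interval, we may assume that the tail bound holds for all
$x\ge0$. Suppose that $\sigma=F$ is M-indet. We shall prove that
\begin{equation}\label{order}
K(z)\le\exp\big(C\sqrt{1+|z|}\,\big),\qquad z\in\C .
\end{equation}
This is enough. Indeed, $w(x)/\sqrt x\to\infty$ by Lemma 1, so \eqref{order} gives
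$\int_{(b,\infty)}K\dd\sigma<\infty$ for every $b$. By Lemma 2, $F_b$ is then
M-indet for all large $b$, and for every $b$ for which its support has a finite
accumulation point.

To prove \eqref{order}, we show that the number of crowded integers of $p_n$ is
bounded in $n$. Fix $n\ge3$. No constant below depends on $n$.

\smallskip
{\it Step 1: normalization.} Put
\[
B=\int(4+x^2)^2\dd\sigma,\qquad A=2K(2i)^{1/2}B^{1/4}\ge4,\qquad
P=\frac{A\,p_n}{|p_n(2i)|}.
\]
Let $\ell_j(z)=P(z)/(P'(\lambda_j)(z-\lambda_j))$. By (F2), the polynomials
$\ell_j/\sqrt{\rho_j}$ form an orthonormal basis of the polynomials of degree less
than $n$. Thus $\sum|\ell_j(2i)|^2/\rho_j\le K(2i)$. Also $\sum\rho_j=1$ and
$\sum\rho_j|2i-\lambda_j|^4=B$. Since
$A/|P'(\lambda_j)|=|\ell_j(2i)|\,|2i-\lambda_j|$, we obtain
\begin{equation}\label{deriv}
\sum_j\frac1{|P'(\lambda_j)|}\le\frac12,\qquad
|P'(\lambda_j)|\ge2\rho_j^{-1/4}.
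\end{equation}
The first bound is H\"older's inequality, and the second is obtained term by term.
The partial fraction expansion of $1/P$ now gives $|P(z)|\ge\dist(z,\Lambda)$. So
Lemma 4 applies, with $a_0=\log A$.

\smallskip
{\it Step 2: the loss at a crowded integer.} Let $k$ be crowded. We claim that
\begin{equation}\label{lower}
\log|P(x+i)|\ge\tfrac14w(4^k),\qquad x\ge4^{k+1}.
\end{equation}
Let $\lambda_j$ be the largest zero not exceeding $x$. Then $\lambda_{j-1}\ge4^k$.
By (F2), the tail bound and \eqref{deriv}, we have
$|P'(\lambda_l)|\ge2\e^{w(4^k)/4}$ for every $l\ge j$.

If $j=n$, comparing factors gives $|P(x+i)|\ge|P'(\lambda_n)|$. If $j<n$, put
$\delta=\lambda_{j+1}-\lambda_j$ and
$P_1(z)=P(z)/((z-\lambda_j)(z-\lambda_{j+1}))$. The zeros of $P_1$ are real and
lie outside $[\lambda_j,\lambda_{j+1}]$, so $\log|P_1|$ is concave on this
interval. Therefore
\[
|P(x+i)|\ge\frac\delta2\,|P_1(x)|
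\ge\frac12\min\{|P'(\lambda_j)|,|P'(\lambda_{j+1})|\}.
\]
This proves \eqref{lower}. Let $r=4^k$. Since $\log|P(x+i)|\ge0$ for all real $x$,
\eqref{poisson} and \eqref{lower} give
\[
\frac{M(r)}r-\frac{M(4r)}{4r}\ge\frac{w(r)}{4\pi}\int_{4r}^\infty
\Big(\frac1{x^2+r^2}-\frac1{x^2+16r^2}\Big)\dd x=c_0\frac{w(r)}r ,
\]
where $c_0>0$ is absolute. Multiplying by $2^k$, we get
\begin{equation}\label{loss}
a_{k+1}\le2(a_k-c_0v_k)\qquad\mbox{for every crowded }k .
\end{equation}

{\it Step 3: counting.} Let $\Gamma$ be the finite set of crowded integers. Each
gap in $\Gamma$ may cost the factor $C_0$ of Lemma 4. We absorb these factors by
enlarging $\Gamma$. Fix an integer $L$ with $2^L\ge C_0$, and put
\[
\Gamma^*=\{k\ge1:\ k+l\in\Gamma\mbox{ for some }0\le l\le L\},
\]
\[
I(k)=\#\big(\Gamma^*\cap[1,k)\big),\qquad d_k=2^{-I(k)}a_k .
\]
For $k\in\Gamma$ we have $I(k+1)=I(k)+1$, so \eqref{loss} becomes
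\[
d_{k+1}\le d_k-c_02^{-I(k)}v_k .
\]
Now let $q\in\Gamma$. Let $p-1$ be the preceding element of $\Gamma$, or let $p=1$
if there is none. Then $I(q)-I(p)\ge\min\{q-p,L\}$, while Lemma 4 gives
$a_q\le2^{\min\{q-p,L\}}a_p$. Hence $d_q\le d_p$. As all $d_k$ are positive,
telescoping yields
\[
c_0\sum_{k\in\Gamma}2^{-I(k)}v_k\le d_1\le2\log A .
\]
Since $w$ is non-decreasing, $v_k\le2^lv_{k+l}$. Also $I(k+l)\le I(k)+l$. It
follows that
\[
\sum_{k\in\Gamma^*}2^{-I(k)}v_k\le(L+1)4^L\sum_{k\in\Gamma}2^{-I(k)}v_k\le C .
\]
If $k_1<k_2<\cdots$ are the elements of $\Gamma^*$, then $I(k_j)=j-1$. By Lemma 1,
$\#\Gamma\le\#\Gamma^*\le m$ for some $m$ independent of $n$.

\smallskip
{\it Step 4: conclusion.} Lemma 4 now gives $a_k\le(2C_0)^{m+1}a_1$ for all
$k\ge1$. So $M(r)\le C\sqrt r$ for $r\ge1$. Given $z$, take $r=1+|z|$. The zeros
of $P$ are real, so Harnack's inequality in the half-plane ${\rm Im}\,z>1$ gives
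\[
\log|P(z)|\le\log|P({\rm Re}\,z+i+ir)|\le CM(r).
\]
Thus $|p_n(z)|\le|p_n(2i)|\exp(C\sqrt{1+|z|})$ for all $n\ge3$. Squaring, summing
over $n$ and adding the terms with $n\le2$, we obtain \eqref{order}. \hfill$\Box$

\head{Proof of Theorem 2.} Choose $G=\{k_j\}$ for which the series in $(\Sigma)$
converges. As $J(k_j)=j$, the first condition in \eqref{two} holds with $w_+=w$.

Choose integers $0=n_0<n_1<\cdots$ such that $J(n_m)\ge m$ and the differences
$L_m=n_m-n_{m-1}$ are non-decreasing. Let $\varepsilon=1$ on $[0,1]$ and
$\varepsilon=1/L_m$ on $(2^{n_{m-1}},2^{n_m}]$. Then $\varepsilon$ is
non-increasing, and
\[
\int_1^\infty\frac{\varepsilon(x)}x\dd x=\infty,\qquad
\sum_{l\ge1}2^{-J(l)}\varepsilon(2^l)\le\sum_{m\ge1}2^{-(m-1)}=2 .
\]
Define
\[
w_-(x)=x^{1/4}+\int_0^{\sqrt x}\varepsilon(y)\dd y,\qquad g=c\,\e^{-w_-},
\]
where $c$ is the normalizing constant. We have
$w_-(4^k)\le2^{k/2}+1+\sum_{l=1}^k2^l\varepsilon(2^l)$. Changing the order of
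summation gives
\[
\sum_{k\ge1}2^{-k-J(k)}w_-(4^k)\le C+2\sum_{l\ge1}2^{-J(l)}\varepsilon(2^l)<\infty .
\]
Lemma 6 now proves the claim of indeterminacy.

If $Y$ has density $g$, then $\PP(\sqrt Y>x)\le C\e^{-x\varepsilon(x)-\sqrt x/2}$.
By Lemma 7, $Y$ satisfies $({\rm C_S})$. For the particular $F$ in the statement,
$F_0$ is M-det by (F3), and so are all lower parts by Lemma 2. Finally,
$\PP(X>x)\le C\e^{-w(x)}\int_x^\infty\e^{-\sqrt y}\dd y\le\e^{-w(x)}$ for large
$x$. \hfill$\Box$

\head{Proof of Corollary 1.} Since $k_j\ge j$, we have $v_{k_j}\ge v_j$ for large
$j$. So $(\Sigma)$ is equivalent to $\sum4^{-j}w(4^j)=\infty$, that is, to
\eqref{krein}. \hfill$\Box$

\head{Proof of Corollary 2.} Under $(\Sigma)$, the function $\e^{-w/2}$ is
integrable by Lemma 1. So $\PP(X>x)\le\e^{-w(x)/2}$ for large $x$, and Theorem 1
applies. If $(\Sigma)$ fails, take the density proportional to $g(|x|)$ for $x<0$
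and to $\e^{-w(x)}$ for $x\ge0$. It is M-indet by Theorem 2, and its lower parts
are M-det by (F3) and Lemma 2. \hfill$\Box$

\head{Proof of Theorem 3.} The map $T$ takes $[x_n,x_{n+1})$ onto
$[x_{n+1},x_{n+2})$, so $N_\phi(T(x))=N_\phi(x)+1$ for $x\ge x_0$.

Suppose that $N_\phi$ satisfies $(\Sigma)$. By $({\rm D_+})$, there is
$\gamma\in(0,1)$ with $f(T(x))\le\gamma f(x)$ for large $x$. If $f$ is locally
bounded, iteration from one interval $[x_n,x_{n+1})$ gives
\begin{equation}\label{iter}
f(x)\le C\gamma^{N_\phi(x)}\qquad\mbox{for large }x .
\end{equation}
By Lemma 1, $\gamma^{N_\phi/2}$ is integrable. Hence
$\PP(X>x)\le\gamma^{N_\phi(x)/2}$ for large $x$, and Theorem 1 applies.

If instead $\phi'\to0$, then for $\gamma<\gamma_1<1$ and large $x$,
\[
\PP(X>T(x))=\int_x^\infty f(T(y))\,T'(y)\dd y\le\gamma_1\PP(X>x).
\]
So $\PP(X>x)\le C\gamma_1^{N_\phi(x)}$, and Theorem 1 applies again.

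If $N_\phi$ does not satisfy $(\Sigma)$, take the distribution $F$ of Theorem 2
with $w=N_\phi$. Its density is positive and bounded, and $f(T(x))/f(x)\le1/\e$
for $x\ge x_0$. So $\phi$ is not a one-tail step. \hfill$\Box$

\head{Proof of Corollary 3.} For large $k$, put $s_k=1/\phi(4^k)$. This sequence
is non-increasing, $s_k\ge c4^{-\beta k}$, and \eqref{test} means that
$\sum s_k=\infty$. Since $\phi$ is non-decreasing,
\begin{equation}\label{count}
N_\phi(x)\ge\frac{x-x_0}{\phi(x)},\qquad
N_\phi(4^{k+1})-N_\phi(4^k)\le1+3\cdot4^ks_k .
\end{equation}
If $\sum s_k<\infty$, the second inequality gives $\sum4^{-k}N_\phi(4^k)<\infty$.
Then $(\Sigma)$ fails for $k_j=j$.

Now let $\sum s_k=\infty$, and fix an integer $L\ge1/(1-2\beta)$. By the first
inequality, for large $j$ the $j$th term of the series in $(\Sigma)$ is at least
$c2^{k_j-j}s_{k_j}$. If $k_j>Lj$, this is at least $c2^{(1-2\beta)k_j-j}\ge c$. If
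$k_j\le Lj$, it is at least $cs_{Lj}$. By monotonicity, $\sum_js_{Lj}=\infty$. So
$(\Sigma)$ holds, and Theorem 3 completes the proof. \hfill$\Box$

\head{Proof of Theorem 4.} Put $t_0=1$ and $t_{m+1}=16^{t_m}$. Let $\phi=1$ on
$[0,4]$, and let
\[
\phi(x)=\min\big\{\sqrt x,\ t_{m+1},\ t_m4^{-t_m}x\big\},\qquad
4^{t_m}\le x\le4^{t_{m+1}} .
\]
Adjacent formulas both give $\phi(4^{t_m})=t_m$. So $\phi$ is continuous and
non-decreasing, $\phi(x)/x$ is non-increasing, and $1\le\phi(x)\le\sqrt x$ for
$x\ge1$. Each interval $[4^{t_m},4^{t_{m+1}}]$ contributes at least
$(1-t_m/t_{m+1})\log4>1$ to the integral in \eqref{test}, which therefore
diverges.

(i) Take $x_0=1$. By \eqref{count}, $N_\phi(x)\ge c\,(x/\phi(x)+\sqrt x)$ for
large $x$. Applying \eqref{iter} to both tails, we get
$\PP(|X|>x)\le C\exp(-cx/\phi(x)-c\sqrt x)$. Lemma 7 gives $({\rm C_H})$.

(ii) Let $w(x)=\int_0^x{\rm d}y/\phi(y)$. Then $w(x)\ge\sqrt x$ for $x\ge1$, so
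\eqref{example} has finite moments. The two monotonicity properties of $\phi$ give
\[
(1+\phi(x)/x)^{-1}\le w(x+\phi(x))-w(x)\le1 .
\]
Hence $f(x+\phi(x))/f(x)\to1/\e$. The function $\e^{-\sqrt x}$ on $\R_+$ has
moments $2(2n+1)!$, which satisfy $({\rm C_S})$. So the lower parts are M-det, by
(F3) and Lemma 2.

It remains to check \eqref{two} for $w_+=w$, $w_-(x)=\sqrt x$ and
\[
G=\bigcup_{m\ge0}\{k:\ 2t_m<k\le8t_m\}.
\]
Let $t=t_m$ and $2t<k\le8t$, and note that $8t\le t_{m+1}$. We have $1/\phi\le1$
on $[0,4^t]$, and $1/\phi(y)\le y^{-1/2}+16^{-t}+4^t/(ty)$ on $[4^t,4^k]$. Thus
\[
w(4^k)\le11\cdot4^t+2^{k+1}+4^k16^{-t},\qquad\mbox{so}\qquad
v_k\le13+2^{k-4t}.
\]
Moreover, $J(k)\ge k-2t$ for these $k$, and $\sum_{k\in G}2^{-J(k)}=1$. Therefore
\[
\sum_{k\in G}2^{-J(k)}v_k\le13+\sum_m6t_m4^{-t_m}<\infty .
\]
On the gap $8t_m<k\le2t_{m+1}$ we have $J(k)\ge6t_m$. Hence
\[
\sum_{k\ge1}2^{-J(k)}\le3+\sum_m2\cdot16^{t_m}2^{-6t_m}<\infty .
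\]
These are the two conditions in \eqref{two}. By Lemma 6, the density
\eqref{example} is M-indet. \hfill$\Box$

\section{Comments and Illustrative Example}

The steps allowed by Assumption 1 of [4] are eventually non-decreasing, with
$\phi(x)=O(\log x)$ and $\phi'(x)\to0$. Condition $({\rm D_+})$ forces them to be
eventually positive. By Corollary 3 and Theorem 3, they are all one-tail steps,
even for unbounded densities. In particular, a right tail as in Theorem 3 of [4]
can be joined to a reflected tail as in Theorem 2 of [4], and the result is M-det.

The density \eqref{example} shows where such joining stops. Its left tail satisfies
the condition of Theorem 2 of [4] with the constant step $1$. Its right tail
satisfies $({\rm C_H})$, by Theorem 4(i) applied to the symmetrization. The
existence of M-indet examples with two individually admissible tails goes back to
M.~Sodin [6]. The new points in Theorem 4 are the monotone step and its optimal
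power growth.

The accumulation point in the last sentence of Theorem 1 cannot be omitted. There
are discrete M-indet distributions on $(-\infty,0]$ that become M-det when their
rightmost atom is removed; see [10].

The proof of Theorem 1 also shows that, under its tail bound, every M-indet
distribution satisfies the growth estimate \eqref{order}. Such an estimate is
classical for distributions on a half-line. The polynomials $P$ in that proof are
finite analogues of the entire functions in de Branges' theorem [11], on which
[6] is based.

Finally, $(\Sigma)$ does not reduce to Corollary 1 by passing to a minorant. For
even weights, a related phenomenon was found by Borichev [12].

\head{Example.} {\it Let $w=0$ on $[0,16)$. For $m\ge1$ and $2^m\le k<2^{m+1}$,
let $w=4^ks_k$ on $[4^k,4^{k+1})$, where
\[
s_k=\max\{k^{-2},\,4^{2^m-k}\}.
\]
Then $w$ is non-decreasing and satisfies $(\Sigma)$. However, \eqref{krein} fails
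for every minorant $0\le\tilde w\le w$ with $\tilde w(x)/\sqrt x$ eventually
non-decreasing.}

\smallskip
Monotonicity follows from $w(4^k)=\max\{4^k/k^2,4^{2^m}\}$. The terms of the
series in $(\Sigma)$ are $2^{k_j-j}s_{k_j}$. Suppose that they are eventually less
than $1$. Then $k_j-j<2\log_2k_j$, and so $k_j\le2j$, for large $j$.

For large $m$, let $j$ be the first index with $k_j\ge2^m$. Put $l_m=k_j-2^m$ and
$e_m=2^m-j$. Thus $e_m$ counts the positive integers below $2^m$ that the sequence
omits. We have $e_m+l_m=k_j-j<2(m+1)$, so $k_j<2^{m+1}$. The $j$th term is at
least $2^{e_m+l_m}4^{-l_m}$, which forces $l_m>e_m$. Hence
$e_{m+1}\ge e_m+l_m\ge2e_m+1$ for all large $m$. This contradicts $e_m<2(m+1)$, so
$(\Sigma)$ holds.

Now put $\tilde s_k=4^{-k}\tilde w(4^k)$ and $k^*=2^m+m$, so that
$s_{k^*}=4^{-m}$. For large $m$ and $2^m\le k\le k^*$, the monotonicity of
$2^k\tilde s_k$ gives $\tilde s_k\le2^{k^*-k}4^{-m}$. For $k^*<k<2^{m+1}$ we have
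$\tilde s_k\le k^{-2}+4^{2^m-k}$. The sum of $\tilde s_k$ over $2^m\le k<2^{m+1}$
is therefore $O(2^{-m})$, and \eqref{krein} fails for $\tilde w$.

\section*{References}
{\small
\begin{enumerate}
\item[{[1]}] Akhiezer, N.I. {\it The Classical Moment Problem and Some Related
Questions in Analysis}. Oliver \& Boyd, Edinburgh, 1965.
\item[{[2]}] Schm\"udgen, K. {\it The Moment Problem}. Springer, Cham, 2017.
\item[{[3]}] Wei, Y.; Zhang, R. A new moment determinacy condition for probability
distributions. {\it Theory Probab. Appl.} {\bf 70} (2025), 129--139.
\item[{[4]}] Lin, G.D.; Stoyanov, J.M. New sufficient conditions for moment
determinacy via probability density tails. {\it Mathematics} {\bf 13} (2025),
2671; arXiv:2507.05615.
\item[{[5]}] Volberg, A.L. Weighted completeness of polynomials on the line for a
strongly nonsymmetric weight. {\it Zap. Nauchn. Sem. LOMI} {\bf 126} (1983),
47--54.
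\item[{[6]}] Sodin, M. Which perturbations of quasianalytic weights preserve
quasianalyticity? How to use de Branges' theorem. {\it J. Anal. Math.} {\bf 69}
(1996), 293--309.
\item[{[7]}] Sodin, S. On a uniqueness theorem of E.~B.~Vul. arXiv:1903.01749.
\item[{[8]}] Yuditskii, P. Analytic perturbation preserves determinacy of infinite
index. {\it Math. Scand.} {\bf 86} (2000), 288--292.
\item[{[9]}] Garnett, J.B.; Marshall, D.E. {\it Harmonic Measure}. Cambridge
University Press, 2005.
\item[{[10]}] Berg, C.; Dur\'an, A.J. The index of determinacy for measures and
the $\ell^2$-norm of orthonormal polynomials. {\it Trans. Amer. Math. Soc.}
{\bf 347} (1995), 2795--2811.
\item[{[11]}] de Branges, L. The Bernstein problem. {\it Proc. Amer. Math. Soc.}
{\bf 10} (1959), 825--832.
\item[{[12]}] Borichev, A. On weighted polynomial approximation with monotone
weights. {\it Proc. Amer. Math. Soc.} {\bf 128} (2000), 3613--3619.
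\end{enumerate}}

\end{document}
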